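# A Dichotomy for Multicommodity Buy-at-Bulk Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider *uniform buy-at-bulk network design* in undirected graphs. We are given groups of source-sink pairs with arbitrary positive weights, and must connect each group by a forest. An edge of length $c_e$ used by groups of total weight $x$ costs $c_e f(x)$, where $f$ is concave and nondecreasing. The case $f(x)=\min\{x,M\}$ is the stochastic Steiner forest problem, which has a constant-factor approximation. Which other functions $f$ admit one?

We answer this question for every $f$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. We define an explicit parameter $\kappa(f)\in[1,\infty]$ and give an $O(\kappa(f))$-approximation algorithm. We also prove hardness of approximation within $\Omega(\sqrt{\kappa(f)})$, and within every constant if $\kappa(f)=\infty$. Hence a constant factor is achievable exactly when $\kappa(f)$ is finite. The same criterion holds when each group is a single pair, and when all pairs in all groups share one source.

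## 1. INTRODUCTION

Network design with economies of scale is well understood when individual demands travel to a single sink: there, every concave cost function admits a constant-factor approximation [11]. For arbitrary source-sink pairs, the known results point in two directions. The *rent-or-buy* function $\min\{x,M\}$ admits a constant factor [15, 14], and Gupta and Kumar [12] extended this to groups of pairs. On the other hand, Andrews [2] gave super-constant hardness when the reduction may choose the cost function. In this paper we locate the boundary between these results.

A *cost function* is a concave nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(x)>0$ for $x>0$; it may jump at $0$. An instance of *group buy-at-bulk* consists of an undirected graph $G=(V,E)$ with edge lengths $c_e$, and groups $D_1,\dots,D_m$ of source-sink pairs with rational weights $w_k>0$. For each $k$ we choose a set $T_k\subseteq E$ that connects every pair of $D_k$. The objective is to minimize

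$$\sum_{e\in E} c_e\, f(x_e),\qquad\text{where } x_e=\sum_{k:\,e\in T_k} w_k \text{ is the load of } e. \tag{1.1}$$

If every group is a single pair, this is the classical multicommodity buy-at-bulk problem. If the weights are probabilities of scenarios and $f(p)=\min\{1,\lambda p\}$, it is stochastic Steiner forest with inflation $\lambda$.

Let $u(x)=f(x)/x$ be the *unit price* at load $x$. For $x>0$ and $\Delta\ge2$, define

$$\mathsf{split}(x,\Delta)=\frac{u(x/\Delta)}{u(x)},\qquad \mathsf{climb}(x,\Delta)=\sum_{i\ge0}\frac{u(x\Delta^i)}{u(x)},$$

$$\kappa(f)=\sup_{x>0,\ \Delta\ge2}\ \min\{\mathsf{split}(x,\Delta),\ \mathsf{climb}(x,\Delta)\}. \tag{1.2}$$

For intuition, take a $\Delta$-regular graph of large girth with demand $x/\Delta$ across every edge. A demand can use its own edge, paying the unit price of a lightly loaded cable. Or it can climb a spanning tree, whose loads grow by a factor of about $\Delta$ at each step. The parameter $\kappa(f)$ is large when both options can be expensive at once.

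**Theorem 1.1** *There is a polynomial-time algorithm which, given a value oracle for any cost function $f$, approximates group buy-at-bulk within a factor $O(\min\{\kappa(f),\log|V|\})$. The hidden constant does not depend on $f$.*

**Theorem 1.2** *There is an absolute constant $c>0$ with the following property. Fix any cost function $f$ and any number $0<\kappa_0<\kappa(f)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm approximates group buy-at-bulk with cost function $f$ within $c\sqrt{\kappa_0}$. This holds even if (a) every group is a single pair, or (b) all pairs of all groups have the same source.*

**Corollary 1.3** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. A class $\mathcal F$ of cost functions admits a constant-factor approximation if and only if $\sup_{f\in\mathcal F}\kappa(f)<\infty$. This is true for the general problem and for each of the cases (a) and (b).*

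The tractable side is large (see Claim 2.1). All the functions $x^\alpha$ with $0\le\alpha\le1$ have $\kappa\le2$, as do $\ln(1+x)$, $1-e^{-x}$ and $\min\{x,M\}$. In contrast, $1+x$ and $x+\sqrt x$ admit no constant factor. The boundary is sharp enough to separate $x/\log x$, which is hard, from $x/\log^{1.01}x$, which is not. We do not close the gap between $\sqrt\kappa$ and $\kappa$.

The algorithm has two phases. The first solves a sequence of rent-or-buy instances, and relies on a structural theorem of [12]: at a constant loss, each pair can be made to rent, then use bought edges, then rent again. The middle part of the route becomes a single pair of the next instance. This phase loses only a constant factor, whatever $f$ is.

Each level of the first phase leaves a set of requests that are cheap to connect and also short in total. The second phase must achieve both properties with one routing, and this is the only place where $\kappa$ appears. Its main step is an exchange argument that bounds, over all distance scales together, the number of places where a forest needs a shortcut.

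### 1.1 Related Work

Concave-cost networks go back at least to Gilbert [10]. Tree embeddings give an $O(\log|V|)$-approximation for uniform buy-at-bulk [4, 7]. Andrews [2] ruled out a ratio of $\log^{1/4-\epsilon}|V|$ unless $\mathsf{NP}$ has randomized quasi-polynomial algorithms. For the non-uniform problem, where each edge has its own function, see [9].

In general graphs, the published constant-factor multicommodity algorithms that we know of concern Steiner forest [1] and rent-or-buy [15, 14, 12, 13]. The closest work is [12], whose theorem we both use and generalize.

We borrow several ideas. The choice of levels follows the pruning of cable types in [11], and we use the prize-collecting clustering of Bateni, Hajiaghayi and Marx [5] as a subroutine. Charging shortcuts to the decreasing length of a coarsened tree is in the spirit of the analysis of light spanners [6, 16]. Our ball growing is that of [3, 18]. Our hardness proof adapts the random canonical paths of Andrews [2] to a prescribed cost function.

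## 2. NOTATION AND PRELIMINARIES

We assume $c_e>0$, contracting edges of length zero. Let $d$ denote distance in $G$, let $c(H)$ be the total length of $H$, and let $\mathsf{OPT}$ be the optimal cost. Concavity makes $u$ nonincreasing. Hence $f$ is subadditive, and

$$f(z)\le f(y)+u(y)\,z\qquad\text{for all } y>0,\ z\ge0. \tag{2.3}$$

Since $f$ is nondecreasing, we also have $u(x/\Delta)\le\Delta\,u(x)$ for $\Delta\ge1$.

**Claim 2.1** *(i) If $\log f(x)$ is a concave function of $\log x$, then $\kappa(f)\le2$. (ii) If $f(2x)\le(2-\eta)f(x)$ for some $\eta>0$ and all $x$, then $\kappa(f)\le2/\eta$. (iii) The functions $1+x$ (for $x>0$) and $x+\sqrt x$ have $\kappa=\infty$. (iv) For $p>0$, the function $x/\max\{p+1,\ln x\}^p$ has finite $\kappa$ if and only if $p>1$.*

PROOF. Write $A=\mathsf{split}(x,\Delta)$. In (i), consecutive terms of $\mathsf{climb}$ have ratio at most $1/A$, so $A\ge2$ implies $\mathsf{climb}\le2$. In (ii), the ratio is at most $1-\eta/2$. In (iii), and in (iv) with $p\le1$, $\mathsf{split}$ is unbounded and $\mathsf{climb}$ always diverges. In (iv) with $p>1$, $A>2^p$ forces $\ln x>p+1$ and $\ln\Delta>\frac12\ln x$. Then $\mathsf{climb}\le\sum_{i\ge0}(1+i/2)^{-p}<\infty$. □

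We use two known results. The first combines the main theorem of [12] with Theorem 2.1 of that paper, which converts a rent-or-buy solution to the "connected facility location" form below.

**Theorem 2.2 ([12])** *There is a constant $\rho\ge2$ and a polynomial-time algorithm with the following guarantee. Given weighted groups and prices $\sigma,\delta>0$, it finds a set $B$ of bought edges, a set $R_k$ of rented edges for each group, and two vertices $s',t'$ for each pair $(s,t)\in D_k$. The set $R_k$ connects $s$ to $s'$ and $t$ to $t'$, and $B$ connects $s'$ to $t'$. Moreover, $\sigma\,c(B)+\delta\sum_kw_k\,c(R_k)$ is at most $\rho$ times the optimum of (1.1) for the cost function $\min\{\sigma,\delta x\}$.*

The statement in [12] is for unit weights, and general weights reduce to it at a constant loss. Let $M=\sigma/\delta$. The groups with $w_k<M/m$ have total weight below $M$, so their cost is linear. Serve each of them by a 2-approximate Steiner forest [1], with $s'=t'=s$.

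Replace each other group by $\lceil m\min\{w_k,M\}/M\rceil$ unit copies, use the buying threshold $m$, and keep the copy with the cheapest rental. If $w_k>M$, move $R_k$ into $B$ and set $s'=s$, $t'=t$.

**Theorem 2.3 ([5])** *Given a graph with vertex potentials $\phi(v)\ge0$, one can find in polynomial time an edge set $Y$ with $c(Y)\le2\sum_v\phi(v)$ and the following property. For any edge set $H$, one can efficiently find a vertex set $Q$ with $\phi(Q)\le c(H)$, such that any two vertices outside $Q$ that are connected by $H$ are also connected by $Y$.*

To read this off from [5, Section 3], recall that the procedure there produces $Y$ together with numbers $y_{S,v}\ge0$ for $v\in S$. They satisfy $\sum_Sy_{S,v}=\phi(v)$, and the sets crossed by an edge $e$ have total value at most $c_e$. Lemma 7 there (arXiv numbering) bounds $c(Y)$. Lemma 8 says that $Y$ connects $v$ and $v'$ whenever $y_{S,v},y_{S',v'}>0$ for sets $S,S'$ that each contain both vertices. Take $Q$ to be the set of vertices $v$ such that $H$ crosses every $S$ with $y_{S,v}>0$.

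## 3. THE ALGORITHM

### 3.1 High-Level Algorithm

Phase I replaces the groups by weighted pairs of vertices, called *requests*, divided into levels. Phase II routes each level separately. The output $T_k$ is the union of the routes of all requests issued by group $k$.

Let $x_0=\min_kw_k$, and call the numbers $2^ix_0$, $i\ge0$, *grid points*. Let $X$ be the least grid point that is at least $\sum_kw_k$. Given $x_j<X$, let $x_{j+1}$ be the least grid point $x\in(x_j,X]$ with

$$f(x)\ge2f(x_j)\quad\text{and}\quad u(x)\le u(x_j)/(4\rho), \tag{3.4}$$

or $X$ if there is none. Stop at $x_J=X$. Put $\sigma_j=f(x_j)$, $\delta_j=u(x_j)$ and $\sigma_{J+1}=\infty$.

### 3.2 Phase I: Splitting the Groups into Levels

Let $D_k^0=D_k$, and let $B_0$ be a 2-approximate Steiner forest for all the pairs. We maintain that $B_j$ connects every pair of every $D_k^j$. For $j=0,\dots,J$ we perform three steps.

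**Step 1: Renting and Buying.** Apply Theorem 2.2 to the groups $D_k^j$ with prices $\sigma_{j+1}$ and $\delta_j$. Call the resulting sets $B_{j+1}$ and $R_k^j$. For $j=J$, instead let $B_{J+1}=\emptyset$, let $R_k^J$ be a 2-approximate Steiner forest for $D_k^J$, and set $s'=t'=s$.

**Step 2: Clustering.** The components of $(V,B_j\cup B_{j+1})$ are called *blocks*. Contract each block to a vertex whose potential is the total length of the block, and apply Theorem 2.3 to obtain $Y_j$. Let $F_j$ be a spanning forest of $B_j\cup B_{j+1}\cup Y_j$.

For group $k$, let $Q_k$ be the set of blocks that the theorem gives for $H=R_k^j$. A vertex is *kept* by group $k$ if its block is not in $Q_k$.

**Step 3: Issuing Requests.** Let $H_k$ consist of $R_k^j$ and the edges of the blocks in $Q_k$. Group $k$ issues a level-$j$ request of weight $w_k$ between:

- the two ends of each edge of a block in $Q_k$;
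- consecutive kept vertices in each component of $H_k$, listed in preorder of a spanning tree of that component.

Let $D_k^{j+1}$ consist of the pairs $(s',t')$ for which $(s,t)\in D_k^j$ and both $s$ and $s'$ are kept.

### 3.3 Phase II: Routing One Level

Fix a level and write $F=F_j$. We show in Lemma 4.1 that $F$ connects the ends of every request of the level. Merge requests with the same ends. A request $(a,b)$ has *scale* $r$ if $r$ is the integer power of two with $r/2<d(a,b)\le r$.

We regard edges of $G$ as line segments, so walks may start and stop inside an edge. A *cable* is a copy of such a walk. A *network* is a set of cables joined at specified points that have the same position in $G$. Cables that merely overlap are not joined. Distances in a network are at least the corresponding distances in $G$.

We build a network $\mathcal N$, initially a copy of $F$. Divide the scales into three classes according to $\log_2r \bmod 3$. Each tree of $F$ and each class is treated separately, as follows. Start with a *working tree* $T$ equal to that tree of $F$. Perform Steps 4 and 5 for each scale $r$ of the class at which the tree has a request, in increasing order. We maintain this invariant:

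> When scale $r$ begins, $T$ is a tree in $\mathcal N$, and every vertex of the original tree is within $\mathcal N$-distance $r$ of $T$.

**Step 4: Trimming.** Root $T$ anywhere. Let $T'$ consist of the root and all points that have a descendant at distance at least $r$. Every point of $T$ is within distance $r$ of $T'$. So for each vertex $a$ of the original tree we can fix a point $\bar a\in T'$ within $\mathcal N$-distance $2r$. *Mark* the root, the leaves and the branch points of $T'$, and set $T\leftarrow T'$.

**Step 5: Swapping.** Distances in this step are measured in the fixed tree $T'$. Suppose some scale-$r$ request $(a,b)$, taken in either order, has $\bar a$ at distance more than $12r$ from $\bar b$ and from every mark. Then do the following.

1. If $\bar b$ is still in $T$, let $z=\bar b$. Otherwise let $z$ be the nearer end of the deleted segment containing $\bar b$.
2. Delete from $T$ the open initial segment of length $12r$ of its path from $\bar a$ to $z$. The segment stays in $\mathcal N$.
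3. Add to $T$ and to $\mathcal N$ a *shortcut*, which is a cable from $\bar a$ to $z$ along a shortest path of $G$.
4. Mark $z$ and both ends of the deleted segment.

Repeat as long as possible. Let $Z_r$ be the set of all marks made at scale $r$, over all trees of $F$. Marks are not carried over to the next scale.

**Step 6: Growing Balls.** This step has a parameter $\Delta\ge2$. For each $r$, form a graph on $Z_r$ by joining marks whose distance in $G$ is at most $29r$. While this graph is nonempty, pick a vertex and let $C_i$ be the ball of $i$ hops around it. Let $t\ge0$ be least with $|C_{t+1}|\le\Delta|C_t|$.

Take a breadth-first tree of $C_{t+1}$, and lay a shortest-path cable for each of its edges. The cable from a vertex of depth $i$ to its parent has *height* $t+1-i$. Delete $C_t$ from the graph and continue.

**Step 7: Routing.** Let $(a,b)$ have scale $r$. If $\bar a$ and $\bar b$ are within distance $12r$ in $T'$, route the request in $\mathcal N$, along a walk of length at most $16r$.

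Otherwise, since Step 5 has ended, $a$ and $b$ are within $\mathcal N$-distance $14r$ of marks $z_a$ and $z_b$. These marks are equal or adjacent in the graph of Step 6. When the first of them was deleted, both belonged to the current breadth-first tree. Route from $a$ to $z_a$ in $\mathcal N$, then to $z_b$ in that tree, and then to $b$ in $\mathcal N$.

Each route is a walk between two vertices, so it contains a path of $G$ between them, which we output. We run Steps 6 and 7 for $\Delta=2,4,8,\dots$, up to the first value that is at least $\max_r|Z_r|$, and keep the cheapest routing.

## 4. ANALYSIS OF THE ALGORITHM

We first show that Phase I loses only a constant factor. We then bound the shortcuts and marks, and finally pay for the routes.

### 4.1 Properties of the Requests

**Lemma 4.1** *At every level $j$:*

*(i) $F_j$ connects the ends of every request, and $c(F_j)\le3\,(c(B_j)+c(B_{j+1}))$.*

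*(ii) The distances $d(a,b)$ of the requests of group $k$ sum to at most $5\,c(R_k^j)$.*

*(iii) An edge set that connects these requests and the pairs of $D_k^{j+1}$ also connects the pairs of $D_k^j$.*

PROOF. (i) If $H_k$ connects two kept vertices, then $R_k^j$ connects their blocks in the contracted graph. By Theorem 2.3, so does $Y_j$. The other requests lie inside blocks. The length bound is also from Theorem 2.3.

(ii) The blocks in $Q_k$ have total length at most $c(R_k^j)$, which bounds the requests of the first kind. Those of the second kind sum to at most $2c(H_k)\le4c(R_k^j)$.

(iii) Let $(s,t)\in D_k^j$. The vertices $s,t$ share a block, and so do $s',t'$. There are three cases.

- If $s$ is not kept, requests of the first kind connect $s$ to $t$.
- If $s$ is kept and $s'$ is not, then $H_k$ contains a walk from $s$ through $s'$ and $t'$ to $t$. So requests of the second kind connect $s$ to $t$.
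- If both are kept, requests of the second kind connect $s$ to $s'$ and $t$ to $t'$, and $(s',t')\in D_k^{j+1}$. □

All pairs of $D_k^{J+1}$ have equal ends. By part (iii) and backward induction, the output is feasible.

### 4.2 Paying for the Rent-or-Buy Solutions

**Claim 4.2** *For $x_0\le x\le X$, we have $\sum_{j=0}^J\min\{\sigma_{j+1},\delta_jx\}\le(8\rho+5)f(x)$.*

PROOF. The term $j=J$ is $u(X)\,x\le f(x)$. If $J>0$, choose $i<J$ with $x_i\le x\le x_{i+1}$. Condition (3.4) holds at every step except possibly the last. So the terms with $j<i$ sum to at most $2\sigma_i\le2f(x)$, and those with $i<j<J$ sum to at most $2\delta_{i+1}x\le2f(x)$.

For the term $j=i$, note that (3.4) fails at $x_{i+1}/2$. Hence either $\sigma_{i+1}\le4\sigma_i\le4f(x)$, or $\delta_i\le8\rho\,\delta_{i+1}\le8\rho\,u(x)$. In both cases the term is at most $8\rho f(x)$. □

Let $\mathsf{rent}_j=\sum_kw_k\,c(R_k^j)$, and let

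$$P_j=\sigma_{j+1}\,c(B_{j+1})+\delta_j\,\mathsf{rent}_j,$$

where the first term is zero for $j=J$.

**Lemma 4.3** $\sum_{j=0}^JP_j=O(\mathsf{OPT})$.

PROOF. Let $(T_k^*)$ be an optimal solution with loads $x_e^*$, and let $L_j=\sum_ec_e\min\{\sigma_{j+1},\delta_jx_e^*\}$. Every nonzero load lies in $[x_0,X]$, so Claim 4.2 gives $\sum_jL_j=O(\mathsf{OPT})$.

By induction on $j$, the set $T_k^*\cup R_k^0\cup\dots\cup R_k^{j-1}$ connects every pair of $D_k^j$. Comparing Step 1 with this solution gives

$$P_j\le\rho\Big(L_j+\delta_j\sum_{i<j}\mathsf{rent}_i\Big)\le\rho L_j+\rho\sum_{i<j}\frac{\delta_j}{\delta_i}P_i .$$

For $i<j<J$ we have $\delta_j/\delta_i\le(4\rho)^{i-j}$. Summing over $j<J$ yields $\sum_{j<J}P_j\le\rho\sum_jL_j+\frac13\sum_{j<J}P_j$. Finally, $P_J\le\rho L_J+\rho\sum_{i<J}P_i$. □

### 4.3 Paying for the Shortcuts and Marks

**Lemma 4.4** *Step 5 keeps $T$ a tree and maintains the invariant. At the end,*

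$$c(\mathcal N)\le34\,c(F)\qquad\text{and}\qquad\sum_r r\,|Z_r|\le13\,c(F).$$

PROOF. Consider a swap. The closed ball of radius $12r$ around $\bar a$ in $T'$ has no mark, so it is a path without branch points, centered at $\bar a$. Deleted segments have marked ends, and shortcuts of this scale are attached only at marks. Hence this ball is intact in $T$ and has no new attachments.

The point $z$ lies outside the ball, since it is either $\bar b$ or a mark. So the path of $T$ from $\bar a$ to $z$ begins with one half of the ball. Deleting the interior of that half splits $T$ into two trees, and the shortcut joins them again.

The ends of the shortcut are at distance at most $2r+r+2r+6r=11r$ in $G$. Thus each swap shortens $T$ by at least $r$. Marks are never deleted in Step 5, so every point of $T'$ remains within $\mathcal N$-distance $6r$ of $T$. Every original vertex is therefore within $8r$ of $T$. The next scale of the class is at least $8r$, so the invariant is maintained.

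Now suppose $T'$ has $\ell$ leaves other than the root, and there are $s$ swaps. Trimming removed a path of length $r$ below each of these leaves, and these paths are disjoint. So $c(T)$ drops by some amount $\Sigma_r\ge r(\ell+s)$ during the scale. The new shortcuts have total length at most $11\Sigma_r$. The number of marks is at most $2\ell+1+3s\le3\Sigma_r/r+1$.

For a tree of $F$ with length $W$, the drops sum to at most $W$ in each of the three classes. Its scales are less than $2W$, so they sum to at most $4W$. Its shortcuts therefore have length at most $33W$, and its marks contribute at most $9W+4W$ to $\sum_r r|Z_r|$. Summing over the trees proves the lemma. □

A swap marks $\bar a$, so each request causes at most two swaps. A swap adds at most one leaf to $T$. Hence there are $O(|V|^2)$ swaps and $|Z_r|=O(|V|^2)$. The number of levels is at most $1+\log_2(X/x_0)$, so the algorithm runs in polynomial time.

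### 4.4 Paying for the Routes

**Theorem 4.5** *Let $W=c(F)$, and let $\Lambda$ be the sum over the requests of weight times distance. For every $x>0$, Phase II routes the requests at cost*

$$O(\min\{\kappa(f),\log|V|\})\cdot\big(f(x)\,W+u(x)\,\Lambda\big).$$

PROOF. By subadditivity, we may charge each cable for its own load. By (2.3), cables of total length $W'$, on which the routes have total weighted length $\Lambda'$, cost at most $f(y)W'+u(y)\Lambda'$ for any $y>0$.

A request of scale $r$ travels at most $28r\le56\,d(a,b)$ in $\mathcal N$. So $\mathcal N$ costs at most $34f(x)W+56u(x)\Lambda$.

Consider a breadth-first tree of Step 6. By the choice of $t$, it has at most $|C_{t+1-h}|\le\Delta^{1-h}|C_t|$ cables of height $h$. The deleted balls are disjoint, so scale $r$ has at most $\Delta^{1-h}|Z_r|$ such cables. By Lemma 4.4, the cables of height $h$ have total length at most $29\cdot13\cdot\Delta^{1-h}W$ over all scales.

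A request uses at most two cables of each height, of total length at most $58r\le116\,d(a,b)$. Taking $y=x\Delta^{h-1}$, we see that the cables of height $h$ cost at most

$$\frac{u(x\Delta^{h-1})}{u(x)}\,\big(377\,f(x)W+116\,u(x)\Lambda\big).$$

The leading ratio is $\mathsf{split}(x,\Delta)$ for $h=0$. Its sum over $h\ge1$ is at most $\mathsf{climb}(x,\Delta)$.

For $\Delta=2$ there are $O(\log|V|)$ heights, and each ratio is at most $2$. This gives the logarithmic bound.

If $\kappa=\kappa(f)$ is finite, let $\Delta$ be the largest value tried with $\mathsf{split}(x,\Delta)\le2\kappa$. The value $2$ qualifies. If $\Delta$ is the last value tried, then $t=0$ always, and only height $0$ occurs. Otherwise $\mathsf{split}(x,2\Delta)>2\kappa$, so $\mathsf{split}(x,\Delta)>\kappa$, and (1.2) gives $\mathsf{climb}(x,\Delta)\le\kappa$. In both cases the ratios sum to at most $3\kappa$. □

**Proof of Theorem 1.1.** Apply Theorem 4.5 to level $j$ with $x=x_j$. By subadditivity and Lemma 4.1, the output costs at most $O(\min\{\kappa(f),\log|V|\})$ times

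$$\sum_j\Big(3\sigma_j\big(c(B_j)+c(B_{j+1})\big)+5\delta_j\,\mathsf{rent}_j\Big)\ \le\ 3\sigma_0\,c(B_0)+8\sum_jP_j .$$

Every edge used by the optimum costs at least $\sigma_0c_e$, so $\sigma_0c(B_0)\le2\,\mathsf{OPT}$. Lemma 4.3 completes the proof. □

## 5. HARDNESS OF APPROXIMATION

We reduce from *Label Cover*. An instance is a regular bipartite graph with vertex set $U$, whose edges are called *constraints*. Each constraint has a set of allowed pairs in $[q]^2$. There is a constant $\gamma\in(0,1]$ such that, for every large power $q$ of $7$, it is NP-hard to distinguish the following cases [19, 8]:

- **Yes:** some labeling $U\to[q]$ satisfies all constraints.
- **No:** every labeling satisfies at most a $q^{-\gamma}$ fraction of them.

The degrees of the two sides can be made equal by copying vertices [17, Lemma 10].

### 5.1 The Construction

We may assume that $\kappa_0$ exceeds a large absolute constant. Choose $x$ and $\Delta_0$ at which both $\mathsf{split}$ and $\mathsf{climb}$ exceed $\kappa_0$. By continuity of $f$ on $(0,\infty)$, we can take $x$ rational.

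Let $\Delta$ be the least power of two with $A:=\mathsf{split}(x,\Delta)\ge\sqrt{\kappa_0}/2$. Then $A\le\sqrt{\kappa_0}$, so $\Delta<\Delta_0$ and $\mathsf{climb}(x,\Delta)>\kappa_0$. Put $\omega=x/\Delta$, so that $f(\omega)=Af(x)/\Delta$. Fix a rational $\epsilon\in[1/A,2/A]$.

Let $\ell=6+\lceil12/\gamma\rceil$. Let $q$ be the least power of $7$ above $\Delta^{\beta}$, where the absolute constant $\beta$ is large enough that the Label Cover hardness applies and

$$q\ge10^4\ell^2\Delta,\qquad q^{\gamma/2}\ge160\Delta^2 .$$

Put $\tau=q^{-\gamma/4}$, $\Gamma=q^8$ and $b_i=u(x\Gamma^{3i})/u(x)$. We have $\Gamma^3\le\Delta^p$ for an absolute integer $p$, so $\mathsf{climb}(x,\Delta)\le p\,(1+\sum_{i\ge1}b_i)$. Hence we can fix $g$ with

$$\sum_{i=1}^g b_i\ \ge\ \kappa_0/p-1. \tag{5.5}$$

All these parameters depend only on $f$ and $\kappa_0$.

Given a Label Cover instance, let $N\ge40q|U|$ be a sufficiently large multiple of the number of constraints, of polynomial size. Put $n=N|U|$ and $m=n\Delta$. The graph is built as follows.

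- For each *label* $(v,a)\in U\times[q]$, create $N$ *long edges* of length $1$. All long edges are vertex-disjoint.
- Create $m$ *links*, equally many for each constraint. Link $z$ has two new vertices $s_z,t_z$.
- For each link $z$ of a constraint $(v,v')$ and each allowed pair $(a,a')$, pick a *tuple* of $\ell$ long edges of $(v,a)$ and a tuple of $\ell$ long edges of $(v',a')$. All choices are uniform and independent. Join $s_z$, these $2\ell$ edges and $t_z$ in series, using $2\ell+1$ new *short edges* of length $\epsilon$. These short edges *belong to* $z$, and the result is a *canonical path* of $z$.

Let $I$ be the incidence multigraph between links and long edges. A link has at most $2\ell q^2$ incidences. Each vertex of $U$ has $2N\Delta$ links, so a long edge has at most $2\Delta q\ell\le q^2-1$ incidences in expectation. We delete two kinds of links.

First, delete every link incident to a long edge with more than $q^5$ incidences. By Markov's inequality, a given link is deleted with probability at most $2\ell q^2\cdot q^{-3}\le1/400$.

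Second, delete every link whose ball of radius $2g+4$ in $I$ contains a cycle, counting parallel edges as a cycle. The expected number of paths of bounded length from a link is bounded in terms of $q$ and $g$. An additional incidence between two specified nodes has probability at most $\ell q/N$. So for large $N$ this deletion also has probability at most $1/400$.

With probability at least $0.9$, at most $m/20$ links are deleted. We remove their short edges as well. For part (a) of Theorem 1.2, each remaining link $z$ is a group $\{(s_z,t_z)\}$ of weight $\omega$.

Two remaining links are *adjacent* if they share a long edge, and distances between links refer to this adjacency. Each link has at most $2\ell q^7\le\Gamma-3$ neighbors. So at most $\Gamma^i$ links lie within distance $i$ of it.

**Lemma 5.1** *In the Yes case, $\mathsf{OPT}\le(6\ell+3)\,nf(x)$.*

PROOF. Use the canonical paths of a satisfying labeling. They use at most $n$ long edges, with total load at most $2\ell m\omega=2\ell nx$. By (2.3) these cost at most $(2\ell+1)nf(x)$. The short edges cost at most $(2\ell+1)m\epsilon f(\omega)\le(4\ell+2)nf(x)$. □

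**Claim 5.2** *With probability at least $0.9$, the following holds for every label. For any set of $s$ of its long edges, with $1\le s\le\tau N$, fewer than $s/2$ of its tuples have all their entries in that set.*

PROOF. A label has at most $2N\Delta q$ tuples. For a fixed set, the expected number of tuples inside it is $\mu\le2N\Delta q\,(s/N)^{\ell}$. By the Chernoff and union bounds, some set of size $s$ violates the claim with probability at most

$$\Big(\frac{eN}{s}\Big)^s\Big(\frac{2e\mu}{s}\Big)^{s/2}\le\Big(4e^3\Delta q\,(s/N)^{\ell-3}\Big)^{s/2}\le(s/N)^s .$$

The last step uses $\tau^{\ell-5}\le q^{-3}$. Since $\tau\le1/2$, the sum over $s\le\tau N$ is at most $4/N$. There are $q|U|\le N/40$ labels. □

### 5.2 Few Links Have Local Routes

Assume from now on that we are in the No case and that both events above hold. Consider a solution of cost at most $A\,nf(x)/10$, and let $S$ be the set of long edges it uses. Each of them costs at least $f(\omega)$, so $|S|\le m/10$.

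A route can bypass a long edge by going around the canonical paths of another link. To account for this, we enlarge $S$ to its *closure* $\hat S$. As long as some canonical path has all but one of its long edges in the set, we add the missing edge. A link is *complete* if one of its canonical paths has all its long edges in $\hat S$.

**Lemma 5.3** *At most $0.3\,m$ links are complete.*

PROOF. Call a label *listed* if more than $\tau N/2$ of its long edges lie in $S$.

Take an unlisted label with $s_0$ edges in $S$. If $s_0=0$, the closure adds none of its edges. Otherwise, each of its edges added by the closure places a new tuple inside the set. Reaching $2s_0$ edges would give $s_0$ such tuples, contradicting Claim 5.2. So the label has fewer than $2s_0$ edges in $\hat S$, and by the claim these contain fewer than $s_0$ tuples. Summing over labels, at most $|S|\le m/10$ links are complete through a path that uses an unlisted label.

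On average, a vertex of $U$ has at most $\Delta/(5\tau)$ listed labels. So at most a $1/20$ fraction of the vertices have more than $4\Delta/\tau$, and they meet at most a $1/10$ fraction of the constraints.

Give every other vertex a random listed label, if it has one. A constraint between two such vertices that has an allowed pair of listed labels is satisfied with probability at least $(\tau/4\Delta)^2$. The fraction of these constraints is therefore at most $16\Delta^2\tau^{-2}q^{-\gamma}\le1/10$. □

The links within distance $g$ of a link $z$, together with their long edges, form a tree in $I$, which we root at $z$. The union of their canonical paths is the *territory* of $z$.

**Lemma 5.4** *If the solution contains an $s_z$–$t_z$ path inside the territory of $z$, then $z$ is complete.*

PROOF. For a long edge $e$ of the tree, let $G_e$ consist of $e$ and the canonical paths of all links below $e$. It meets the rest of the territory only in the two ends of $e$. We show, from the bottom up, that if the solution has a simple path in $G_e$ between these two ends, then $e\in\hat S$.

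If the path is $e$ itself, then $e\in S$. Otherwise it runs in the part of $G_e$ that belongs to a single child link $y$ of $e$. Whenever it enters $G_{e'}$ for a child $e'$ of $y$, it must cross from one end of $e'$ to the other. By induction $e'\in\hat S$, and we replace this crossing by $e'$.

We obtain a path between the ends of $e$ that avoids $e$ and uses only canonical paths of $y$. These canonical paths are internally disjoint. So the new path contains every other edge of the canonical path through $e$, and hence $e\in\hat S$.

The same replacement at the root turns the given $s_z$–$t_z$ path into a canonical path whose long edges lie in $\hat S$. □

### 5.3 Paying for the Detours

Say that a link $z$ *escapes* if, for every $i=1,\dots,g$, its group uses a short edge in the territory of $z$ that belongs to a link at distance $i$ from $z$.

By Lemma 5.4, the route of an incomplete link leaves its territory. Successive short edges on a path belong to equal or adjacent links, so this link escapes. By Lemma 5.3, more than $m/5$ links escape.

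**Lemma 5.5** *Suppose at least $m/5$ links escape, and links in the same group have edge-disjoint territories. Then the solution costs at least $nf(x)\,(\kappa_0/p-2)/(10A)$.*

PROOF. Write the cost as $\omega\sum_k\sum_{e\in T_k}c_e\,u(x_e)$. Fix $i\le g$ with $b_i\ge\Gamma^{-i}$, and let $y=x\Gamma^{3i}$. Then $f(y)\ge\Gamma^{2i}f(x)$.

The solution costs at most $A\,nf(x)/10$, and $\epsilon\ge1/A$. So at most $A^2n/(10\Gamma^{2i})$ short edges have load above $y$. Since $A^2\le\Delta^2\le\Gamma$, at most $n/10\le m/10$ links are within distance $i$ of a link that owns such an edge.

Hence at least $m/10$ escaping links each contribute at least $\omega\epsilon\,u(y)$, through their edge at distance $i$. These contributions add up to at least $\epsilon\,b_i\,nf(x)/10$. Different choices of the link and of $i$ give different terms of the cost. The omitted indices have $\sum b_i\le\sum_{i\ge1}\Gamma^{-i}\le1$, and the lemma follows from (5.5). □

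**Proof of Theorem 1.2(a).** In the Yes case, $\mathsf{OPT}=O(nf(x))$. In the No case, with probability at least $0.8$,

$$\mathsf{OPT}\ \ge\ nf(x)\cdot\min\Big\{\frac A{10},\ \frac{\kappa_0/p-2}{10A}\Big\}\ =\ \Omega(\sqrt{\kappa_0})\cdot nf(x).$$

Both hidden constants are absolute. So for a small enough $c$, a $c\sqrt{\kappa_0}$-approximation decides Label Cover with bounded error. □

### 5.4 A Common Source

**Proof of Theorem 1.2(b).** Let $K=100\,\Gamma^g$. Order the remaining links at random and cut the order into *chains* of $K$ links, discarding the leftover links. In each chain, identify $t_z$ with the source of the next link. Add a root $o$, joined by a short edge to the first vertex of every chain. Each chain forms a group of weight $\omega$, which must connect $o$ to all its vertices $s_z,t_z$. The Yes cost increases by at most $2nf(x)$.

Join consecutive links in $I$ and regard them as adjacent. The bound $\Gamma^i$ on neighborhoods still holds. Explore the neighborhood of radius $2g+4$ around a chain in $I$, revealing the order as needed. Only boundedly many links are met. With probability $1-O(1/m)$, each newly revealed chain neighbor is at distance more than $4g+8$, in the old graph $I$, from everything seen so far. In that case the neighborhood is a tree. Discard the chains whose neighborhood is not a tree. For large $N$, with probability at least $0.9$ we discard at most $m/20$ further links.

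Define the territory of $z$ as before, but without passing through other links of its own chain. Territories along one chain then meet only at the chain's vertices. Lemma 5.3 is unchanged. Lemma 5.4 still holds, because each additional part of a territory hangs from a single vertex, and a simple path cannot enter it and return. So at least $0.6\,m$ links are incomplete, and none of them can be crossed inside its territory.

Pair up consecutive incomplete links in each chain. This gives at least $(0.6m-m/K)/2\ge0.29\,m$ disjoint intervals of links. For an interval from $z$ to $z'$, follow the group's path from $t_z$ to $o$. While the path stays in the territories of the interval, it can reach neither $s_z$ nor $t_{z'}$.

The path therefore leaves these territories from that of some link $y$ in the interval. It does so either by an edge to $o$, or by a short edge of a link at distance $g+1$ from $y$. In the second case $y$ escapes. In the first case $y$ is within distance $g$ of the first link of a chain, which holds for at most $\Gamma^gm/K=m/100$ links.

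So at least $m/5$ links escape, and Lemma 5.5 gives the same gap as before, with probability at least $0.7$. □

Finally, suppose that weights are required to be positive integers. Then all our results hold with $\kappa$ computed for the function that is linear on $[0,1]$ and equals $f$ on $[1,\infty)$. Indeed, for that function the minimality of $\Delta$ forces $\omega>1/2$, and rounding $\omega$ up changes every cost by a factor of at most two.
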